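\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\bS{\mathbb{S}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\U{\mathbf{U}}
\def\Q{\mathbf{Q}}
\def\bR{\mathbf{R}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{\bf Minimizing sums of Rayleigh quotients: pushforward moments of logarithmic order suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasserre, Magron, Marx and Zahm minimize a sum of $N$ rational functions of $n$ variables from the moments of a pushforward measure on $\R^{2N}$. We ask how the order of these moments must grow with $n$ in their motivating application, a sum of generalized Rayleigh quotients, with the uniform measure on the sphere. Their hierarchy needs order $\Omega(n)$. We show that order $O(\log n)$ already determines the minimum to any fixed accuracy. More precisely, for fixed $N$ the moments of order at most $D$ determine it up to $O(\log^2 n/D^2)$, and this rate is optimal. They even determine the whole support of the measure, a nonconvex joint numerical range, to the same accuracy. The proof rests on a stability theorem of independent interest: the joint numerical range of $m$ matrices is determined, with a H\"older estimate independent of their size, by the $O(m^2)$ lowest eigenvalues of their linear combinations. For quartic forms on the sphere, and for quadratic polynomials on the box, the order must grow like a power of $n$.
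\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
Let $n\ge2$ and let $A_i,B_i$ be real symmetric $n\times n$ matrices. We study
\begin{equation}\label{eq:rho}
\rho=\min_{\x\in\bS^{n-1}}\ \sum_{i=1}^N\frac{\x^\top A_i\x}{\x^\top B_i\x},
\qquad\text{where}\quad \|A_i\|\le1,\quad \kappa^{-1}I\preceq B_i\preceq I .
\end{equation}
This problem is the motivating application of Lasserre, Magron, Marx and Zahm \cite{LMMZ}. Their method, intended for $N\ll n$, pushes a reference measure forward by the map
\[
\U(\x)=(\x^\top A_1\x,\ \x^\top B_1\x,\ \dots,\ \x^\top A_N\x,\ \x^\top B_N\x).
\]
We take as reference the uniform probability measure $\lambda$ on the sphere. The resulting semidefinite programs (SDPs) see the matrices only through the \emph{pushforward moments}
\begin{equation}\label{eq:mom}
y^\#_\alpha=\int_{\bS^{n-1}}\U(\x)^\alpha\,\dd\lambda(\x),\qquad \alpha\in\N^{2N}.
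\end{equation}

The number of variables no longer depends on $n$, but the order $|\alpha|$ that one has to reach may still do so. Our question is: \emph{how must this order grow with $n$, if the moments may be used in any way at all?} To make it precise, fix $N$ and $\kappa$, and put
\begin{equation}\label{eq:E}
E(n,D):=\sup|\rho-\rho'|,
\end{equation}
where the supremum is over pairs of instances of \eqref{eq:rho} in dimension $n$ whose moments \eqref{eq:mom} agree for $|\alpha|\le D$. Thus $E(n,D)$ is the worst-case gap between the best upper and lower bounds on $\rho$ that these moments can certify.

\paragraph{Upper bounds hierarchies.}
Upper bounds from sum of squares (SOS) densities were introduced in \cite{Las11}, and their pushforward version in \cite{Las21}. At step $d$, the former have error $O(1/d^2)$ on the sphere \cite{dKL}, and the latter have error $O(\log^2d/d^2)$ on a large class of sets \cite{LS21}; see the survey \cite{LS24}. These rates are for fixed $n$. Barvinok \cite{Bar02} estimates the maximum modulus of a form on the sphere by the integral of one of its powers, and uses a power proportional to $n$ for a fixed relative accuracy. Integrals of high powers also underlie his feasibility test for systems of few quadratic equations \cite{Bar93}. Algorithms that work with the matrices themselves, such as \cite{GP,WWX,GWZ}, do not address our question.

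\paragraph{Joint numerical ranges.}
The support $W=\U(\bS^{n-1})$ of the pushforward measure is known as the \emph{joint numerical range} of the matrices. For two Hermitian matrices, Gallay and Serre \cite{GS} studied the measure itself. They recovered it by Radon inversion from the full spectra of the linear combinations of the matrices, and showed that it concentrates at a point as $n\to\infty$. Because of this concentration, one might expect moments of low order to say little about $W$.

The \emph{convex hull} of $W$ is determined by the lowest eigenvalue of the linear combinations, and it is described by the extension of Kippenhahn's theorem in \cite{PSW}. However, neither $W$ nor the objective function of \eqref{eq:rho} is convex in general, and the convex hull does not determine $\rho$ (Example~\ref{ex:hull}). On the nonconvex side, Agrachev and Lerario \cite{AL} relate the topology of a system of quadratic inequalities to the inertia of the linear combinations, and Li and Poon \cite{LP} prove star-shapedness results. We know of no earlier result that recovers $W$ from moments of order $o(n)$, or stably from a bounded number of eigenvalues.

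\paragraph{Contribution.}
We determine the order of magnitude of \eqref{eq:E}. For fixed $N$, $\kappa$ and $\beta\in(0,1)$, and for $n$ large,
\begin{equation}\label{eq:main}
E(n,D)=\Theta\!\left(\min\left\{1,\frac{\log^2n}{D^2}\right\}\right)
\qquad\text{uniformly for }1\le D\le n^{1-\beta}.
\end{equation}
The upper bound is explicit, and its dependence on $N$ is polynomial. In contrast, the hierarchy of \cite{LMMZ} makes no progress on the trivial estimate $\sum_i\tr A_i/\tr B_i$ until its degree is proportional to $n$ (Proposition~\ref{prop:slow}). There is thus an exponential gap between the order at which the moments determine $\rho$ and the order at which SOS densities find it.

For $N=1$, the rate \eqref{eq:main} is attained by an explicit hierarchy of upper bounds (Theorem~\ref{th:single}). Its analysis is the Chebyshev argument familiar from the Lanczos method \cite{KW}. The main work is the nonconvex case, where we show that the moments determine the set $W$ itself in Hausdorff distance (Theorem~\ref{th:range}). On the way, we prove that the joint numerical range of $m$ matrices depends in a H\"older way, uniformly in $n$, on the $(m+1)^2+1$ lowest eigenvalues of their linear combinations (Theorem~\ref{th:holder}). For $N>1$, our result concerns the information contained in the exact moments. We do not give an efficient procedure for extracting it.

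\paragraph{Organization.}
Section~\ref{sec:notation} fixes notation, recalls two classical inequalities, and examines the hierarchy of \cite{LMMZ} in high dimension. Section~\ref{sec:single} treats one quotient and proves the lower bound in \eqref{eq:main}. Section~\ref{sec:sum} proves the upper bound for sums. Section~\ref{sec:counter} shows that logarithmic order is not enough for quartic forms or on the box. Section~\ref{sec:concl} lists some open questions.

\section{Notation and useful results}\label{sec:notation}

\paragraph{Matrices and ranges.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $d_H$ for the Hausdorff distance, and $T_\ell$ for the Chebyshev polynomial of degree $\ell$. The eigenvalues of a symmetric $n\times n$ matrix $M$ are $e_1(M)\le\dots\le e_n(M)$, and we set $e_j(M):=+\infty$ for $j>n$.

For a tuple $\Q=(Q_1,\dots,Q_m)$ of real symmetric matrices of size $n$ and $\xi\in\R^m$, put
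\[
Q(\xi)=\sum_{a=1}^m\xi_aQ_a,\qquad \U(\x)=(\x^\top Q_a\x)_{a\le m},\qquad W=W(\Q)=\U(\bS^{n-1}).
\]
The objects attached to a second tuple $\Q'$ carry a prime. We call $\Q$ \emph{normalized} if $\|Q(\xi)\|\le|\xi|$ for all $\xi$. In that case $W$ lies in the unit ball and $\U$ is $2$-Lipschitz on the sphere. The \emph{compression} of $\Q$ to a subspace is obtained by restricting the quadratic forms to it. It is normalized if $\Q$ is, and its range is contained in $W$.

\paragraph{Two classical inequalities.}
The first is a consequence of the Chebyshev--Markov--Stieltjes inequalities.

\begin{theorem}[{\cite[Section 2.5]{Akh}}]\label{th:cms}
Let $\nu,\nu'$ be finite positive measures with compact support in $\R$ and with the same moments of order $0,\dots,2\ell$. Then for every $s\in\R$ and every real polynomial $q$ of degree at most $\ell$,
\[
q(s)^2\,\big|\nu((-\infty,s])-\nu'((-\infty,s])\big|\le\int q^2\,\dd\nu' .
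\]
\end{theorem}

This is usually stated for a positive definite Hankel matrix. If the Hankel matrix is singular, then $\nu=\nu'$ and there is nothing to prove.

\begin{theorem}[\cite{Mat,LL}]\label{th:resid}
Let $X,Y$ be symmetric matrices whose spectra are at distance at least $g>0$ from each other. Then for every matrix $C$ of compatible size and every index $j$,
\[
\left|e_j\begin{pmatrix}X&C\\C^\top&Y\end{pmatrix}-e_j\begin{pmatrix}X&0\\0&Y\end{pmatrix}\right|\le\frac{\|C\|^2}{g}.
\]
\end{theorem}

\paragraph{Pushforward measure and traces.}
The pushforward measure $\U_\#\lambda$ has support $W$ and moments $y_\alpha^\#=\int\U^\alpha\,\dd\lambda$. Put $\tau_j(\xi):=\tr Q(\xi)^j$. The next lemma rests on a classical generating function; compare \cite{Bar93}.

\begin{lemma}\label{lem:trace}
For given $n$, the moments $(y^\#_\alpha)_{|\alpha|\le D}$ and the polynomials $\tau_1,\dots,\tau_D$ determine each other. If $D\ge n$, they determine $W$.
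\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\R^n$, and let $t$ be small. Compute the mean of $\exp(t\,G^\top Q(\xi)G/2)$ first in polar coordinates, then in an eigenbasis of $Q(\xi)$. This gives
\begin{equation}\label{eq:gen}
\sum_{j\ge0}\frac{\Gamma(n/2+j)}{\Gamma(n/2)}\,t^j\sum_{|\alpha|=j}\frac{y^\#_\alpha\,\xi^\alpha}{\alpha!}
=\det(I-tQ(\xi))^{-1/2}
=\exp\Big(\sum_{j\ge1}\frac{\tau_j(\xi)}{2j}\,t^j\Big).
\end{equation}
Comparing coefficients up to $t^D$ proves the first claim. If $D\ge n$, Newton's identities give all the $\tau_j$. These give all the moments, hence the measure and its support.
\end{proof}

\paragraph{The pushforward hierarchy.}
Problem \eqref{eq:rho} corresponds to the tuple $(A_1,B_1,\dots,A_N,B_N)$. Denote the coordinates on $\R^{2N}$ by $(u_1,v_1,\dots,u_N,v_N)$, and let $\mu=\U_\#\lambda$. The hierarchy of \cite{LMMZ} is
\begin{equation}\label{eq:sdp}
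\begin{array}{rl}
\rho^\#_{d,s}=\displaystyle\inf_{\sigma_i}&\displaystyle\sum_{i=1}^N\int u_i\,\sigma_i\,\dd\mu\\[2mm]
\text{s.t.}&\displaystyle\int v_1\sigma_1\,\dd\mu=1,\qquad \int p\,(v_i\sigma_i-v_1\sigma_1)\,\dd\mu=0\quad(1<i\le N,\ \deg p\le s),
\end{array}
\end{equation}
where $p$ ranges over polynomials and each $\sigma_i$ is an SOS of degree at most $2d$. For $N=1$ it uses the moments of order at most $2d+1$. A standard concentration argument shows how it behaves in high dimension.

\begin{proposition}\label{prop:slow}
For every instance of \eqref{eq:rho}, every $d\le n$ and every $s\ge0$,
\[
\rho^\#_{d,s}\ \ge\ \sum_{i=1}^N\frac{\tr A_i}{\tr B_i}-10N\kappa^2\sqrt{d/n}.
\]
\end{proposition}

\begin{proof}
Put $r_i=\tr A_i/\tr B_i$ and $\phi(\x)=\x^\top(A_i-r_iB_i)\x$. The matrix $A_i-r_iB_i$ is traceless and has norm at most $2\kappa$. Hence, for the spherical Laplacian and gradient, $-\Delta\phi=2n\phi$ and $|\nabla\phi|\le4\kappa$. A polynomial $q(\x)$ of degree at most $2d$ satisfies
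\[
\int|\nabla q|^2\,\dd\lambda\le2d(2d+n-2)\int q^2\,\dd\lambda\le6dn\int q^2\,\dd\lambda .
\]
Integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\int\phi\,q^2\,\dd\lambda\Big|=\frac1n\Big|\int q\,\nabla\phi\cdot\nabla q\,\dd\lambda\Big|\le10\kappa\sqrt{d/n}\int q^2\,\dd\lambda .
\]
If $(\sigma_i)$ is feasible for \eqref{eq:sdp}, then $\sigma_i\circ\U$ is a sum of such squares. Moreover $\int v_i\sigma_i\,\dd\mu=1$, and so $\int\sigma_i\,\dd\mu\le\kappa$. Therefore $|\int u_i\sigma_i\,\dd\mu-r_i|\le10\kappa^2\sqrt{d/n}$. Now sum over $i$.
\end{proof}

For instance, let $N=1$, $B_1=I$, and let $A_1$ be traceless with lowest eigenvalue $-1$. Then the error of \eqref{eq:sdp} is at least $1/2$ as long as $d\le n/400$.

\section{Minimizing a single Rayleigh quotient}\label{sec:single}

In this section we work with one pair $\Q=(A,B)$.

\subsection{A hierarchy built on traces}

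We first pass from moments to traces, by taking the logarithm of \eqref{eq:gen}, and only then impose positivity. Consider the problem in one real variable
\begin{equation}\label{eq:tracehier}
\begin{array}{rl}
a_d^{\mathrm{tr}}=\displaystyle\sup_{a\in\R}&a\\
\text{s.t.}&\mathbf H_d(a):=\big(\tau_{i+j+1}(1,-a)\big)_{0\le i,j\le d}\ \succeq\ 0 .
\end{array}
\end{equation}
The entries of $\mathbf H_d(a)$ are polynomials in $a$. By Lemma~\ref{lem:trace}, they are computed from the same moments as step $d$ of \eqref{eq:sdp}.

\begin{theorem}\label{th:single}
The sequence $(a_d^{\mathrm{tr}})_{d\in\N}$ is nonincreasing, and
\[
0\le a_d^{\mathrm{tr}}-\rho\le\frac{\kappa^2\log^2(4n)}{(2d+1)^2}.
\]
\end{theorem}

\begin{proof}
Put $M=(A-aB)/(2\kappa)$. The constraint in \eqref{eq:tracehier} says that $\tr(Mq(M)^2)\ge0$ for all polynomials $q$ of degree at most $d$. This gives monotonicity. For $a=\rho$ we have $M\succeq0$, so $a_d^{\mathrm{tr}}\ge\rho$.

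Let $a>\rho$ be feasible. Taking $q=1$ shows that $-\kappa\le a\le\tr A/\tr B\le\kappa$, so $\|M\|\le1$. Evaluating $M$ at a minimizer of \eqref{eq:rho} shows that $\gamma:=-e_1(M)\ge(a-\rho)/(2\kappa^2)$. Now take $q(t)=T_{2d+1}(\sqrt t)/\sqrt t$, a polynomial of degree $d$. It satisfies $tq(t)^2\le1$ for all $t\le1$. Therefore
\[
0\le\tr(Mq(M)^2)\le n-1-\sinh^2\big((2d+1)\arsinh\sqrt\gamma\big).
\]
It follows that $(2d+1)\arsinh\sqrt\gamma\le\frac12\log(4n)$. Since $\arsinh\sqrt\gamma\ge\sqrt{\gamma/2}$ for $\gamma\le1$, the claim follows.
\end{proof}

\subsection{A matching lower bound}

We now show that no use of the moments does better. We need two real spectra of size $n$ with the same first power sums, and we obtain them from polynomials of Bernstein--Szeg\H{o} type \cite[Section 2.6]{Sze}. Given a real polynomial $h(w)=\sum_jh_jw^j$ of degree at most $L$ with $h_0=1$, put $P_h=\sum_jh_jT_{L-j}$. Then $P_h$ has the same leading term as $T_L$, and
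\begin{equation}\label{eq:BS}
P_h\Big(\frac{w+w^{-1}}2\Big)=\frac{w^{-L}h(w)+w^Lh(1/w)}2 .
\end{equation}

\begin{theorem}\label{th:lower}
Let $\beta\in(0,1)$, and let $n$ be large enough in terms of $\beta$. Then for all $N\ge1$, $\kappa\ge1$ and $1\le D\le n^{1-\beta}$,
\[
E(n,D)\ge\frac13\min\Big\{1,\Big(\frac{\beta\log n}{2D}\Big)^2\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\Lambda=n^{\beta/2}$, $w_0=\Lambda^{-1/D}$ and $\ell=\lceil3\Lambda(1+\log n)\rceil$. For large $n$ we have $\ell D+1\le n$. Let $p$ be the Taylor polynomial of degree $D$ of $(1-w/w_0)^{-1/\ell}$. Its coefficients are $c_jw_0^{-j}$, where $c_j>0$ and
\[
\sum_{j=0}^Dc_j=\prod_{i=1}^D\Big(1+\frac1{\ell i}\Big)\le\exp\Big(\frac1{3\Lambda}\Big).
\]
So $|p-1|\le\Lambda(\exp(\frac1{3\Lambda})-1)<1$ on the closed unit disc. The polynomial
\[
h(w)=(1-w/w_0)\,p(w)^\ell=1+O(w^{D+1})
\]
has degree at most $n$, and its only zero in the closed disc is the simple zero $w_0$.

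Form $P_h$ with $L=n$. Since $P_h-T_n$ has degree less than $n-D$, the zeros of $P_h$ and those of $T_n$ have the same power sums up to order $D$.

Next we locate the zeros of $P_h$. On the unit circle, \eqref{eq:BS} equals $\mathrm{Re}(w^{-n}h(w))$. The function $w^{-n}h(w)$ has winding number $1-n$ and commutes with conjugation. Along the upper half circle, its argument therefore starts at a multiple of $\pi$ and changes by $(1-n)\pi$. Hence $P_h$ has at least $n-1$ distinct zeros in $(-1,1)$. At $w=w_0$, \eqref{eq:BS} equals $w_0^nh(1/w_0)/2<0$. So the remaining zero $t^\star$ is real, and
\[
t^\star>\frac{w_0+w_0^{-1}}2=\cosh\vartheta,\qquad\text{where }\vartheta=\frac{\beta\log n}{2D}.
\]

Let $A$ and $A'$ be the diagonal matrices of the zeros of $P_h$ and of $T_n$, both multiplied by $-1/t^\star$, and let $B=B'=I$. By Lemma~\ref{lem:trace}, the two instances have the same moments up to order $D$. Also $\rho=-1$ and $\rho'>-1/t^\star$, so
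\[
\rho'-\rho>1-\frac1{\cosh\vartheta}\ge\frac{\vartheta^2}{2+\vartheta^2}\ge\frac13\min\{1,\vartheta^2\}.
\]
For $N>1$, add quotients with $A_i=0$ and $B_i=I$.
\end{proof}

\section{Minimizing a sum of Rayleigh quotients}\label{sec:sum}

Theorem~\ref{th:single} uses only the lowest eigenvalue of $Q(\xi)$, that is, only the convex hull of $W$. For sums this is not enough.

\begin{example}\label{ex:hull}
Let $n=2$ and $N=3$. At $\x=(\cos\frac\varphi2,\sin\frac\varphi2)$, let $\x^\top A_i\x=1/3$ and $\x^\top B_i\x=(2+\cos(\varphi-2\pi i/3))/3$, for $i=1,2,3$. The objective function equals $45/(26+\cos3\varphi)$, so $\rho=5/3$. Now replace every matrix by the direct sum of two copies of it. The lowest eigenvalue of $Q(\xi)$ is unchanged for every $\xi$. But $W$ changes from a circle to the disc it bounds, and the minimum drops to $3/2$.
\end{example}

Throughout this section, $\Q$ and $\Q'$ are normalized $m$-tuples of size $n$, and
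\[
k:=(m+1)^2+1 .
\]

\subsection{From eigenvalues to the range}

The argument has three steps. First, a point of $W$ that is farthest from $W'$ comes from an eigenvector of some $Q(\xi)$, with an eigenvalue well below $e_k(Q'(\xi))$. Second, for tuples of size at most $k$, close eigenvalues imply close ranges. Third, a perturbation of $\xi$ reduces the general case to that one.

The first step uses the device of mixing two vectors that are orthogonal for all the forms, which also underlies star-shapedness results \cite{LP}.

\begin{lemma}\label{lem:far}
Suppose that $\eps:=\max_{\w\in W}\dist(\w,W')$ is positive and attained at $\bb=\U(\x)$. Then there is $\xi\in\R^m$ with $|\xi|\le1$ such that
\[
Q(\xi)\x=(\xi\cdot\bb)\,\x\qquad\text{and}\qquad e_k(Q'(\xi))\ge\xi\cdot\bb+\eps .
\]
\end{lemma}

\begin{proof}
Consider the compact set of unit vectors
\[
\Xi=\{(\w'-\bb)/\eps:\ \w'\in W',\ |\w'-\bb|=\eps\}.
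\]
We claim that $Q(\xi)\x\in\R\x$ for some $\xi\in\conv\Xi$. If not, the compact convex set $\{Q(\xi)\x:\xi\in\conv\Xi\}$ misses the line $\R\x$. By separation, there are $\z\perp\x$ and $c>0$ with $\z^\top Q(\eta)\x\le-c$ for all $\eta\in\Xi$. Put $\x_t=(\x+t\z)/|\x+t\z|$. Then $\U(\x_t)=\bb+t\mathbf v+O(t^2)$, where $\eta\cdot\mathbf v\le-2c$ for all $\eta\in\Xi$. Uniformly in $\w'\in W'$,
\begin{equation}\label{eq:expand}
|\U(\x_t)-\w'|^2=|\bb-\w'|^2-2t\,\mathbf v\cdot(\w'-\bb)+O(t^2).
\end{equation}
The relatively open subset of $W'$ where $\mathbf v\cdot(\w'-\bb)<-c\eps$ contains all the points nearest to $\bb$. On this subset, \eqref{eq:expand} is at least $\eps^2+2tc\eps+O(t^2)$. On its compact complement, $|\bb-\w'|^2-\eps^2$ is bounded below by a positive constant. Hence $\dist(\U(\x_t),W')>\eps$ for small $t>0$, a contradiction. This proves the claim, and the eigenvalue is $\x^\top Q(\xi)\x=\xi\cdot\bb$.

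Next, let $\eta=(\w'-\bb)/\eps\in\Xi$ with $\w'=\U'(\x')$. Let $\z$ be a unit vector orthogonal to $\x',Q_1'\x',\dots,Q_m'\x'$. For $t\in[0,1]$,
\[
(1-t)\w'+t\,\U'(\z)=\U'\big(\sqrt{1-t}\,\x'+\sqrt t\,\z\big)\in W' .
\]
As $\w'$ is nearest to $\bb$, we get $\eta\cdot(\U'(\z)-\w')\ge0$. In other words,
\begin{equation}\label{eq:codim}
\z^\top Q'(\eta)\z\ge\eta\cdot\bb+\eps
\end{equation}
for all unit vectors $\z$ in a subspace of codimension at most $m+1$.

By Carath\'eodory's theorem, $\xi$ is a convex combination of at most $m+1$ points of $\Xi$. So \eqref{eq:codim} holds with $\xi$ in place of $\eta$, on a subspace of codimension at most $(m+1)^2=k-1$. The Courant--Fischer theorem completes the proof.
\end{proof}

The second step is a quantitative form of the Radon inversion used in \cite{GS}.

\begin{lemma}\label{lem:small}
Let $0<\eps\le2$ and $\theta=(\eps^2/(48k))^{k+2}$. Let $\bR,\bR'$ be normalized $m$-tuples of size $r\le k$. Suppose that $|e_i(R(\eta))-e_i(R'(\eta))|\le\theta$ for all $i\le r$ and all unit vectors $\eta$. Then $\dist(\bb,W(\bR'))<\eps$ for every $\bb\in W(\bR)$.
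\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be the two pushforwards of the uniform probability measure on $\bS^{r-1}$. Put $L=8k/\eps^2\ge2k$, so that $\theta=(6L)^{-k-2}$. With $G$ a standard Gaussian vector in $\R^m$, put
\[
\psi(\w)=\exp(-L^2|\w-\bb|^2/2)=\mathbb E\cos\big(L\,G\cdot(\w-\bb)\big).
\]
By rotation invariance, the law of $\eta\cdot\w$ under $\mu$ is that of $\sum_ie_i(R(\eta))x_i^2$, with $\x$ uniform on $\bS^{r-1}$. The same holds for $\mu'$ and $R'$. For any $\eta\in\R^m$, the two sums differ pointwise by at most $\theta|\eta|$. Since the cosine is $1$-Lipschitz,
\[
\Big|\int\psi\,\dd\mu-\int\psi\,\dd\mu'\Big|\le\theta L\,\mathbb E|G|\le\theta L\sqrt m .
\]

The sphere $\bS^{r-1}$ is covered by at most $(6L)^r$ caps of Euclidean radius $1/(2L)$, so each such cap has measure at least $(6L)^{-k}$. The cap centered at a preimage of $\bb$ is mapped into the ball of radius $1/L$ about $\bb$. Thus $\int\psi\,\dd\mu\ge\frac12(6L)^{-k}$.

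If $\dist(\bb,W(\bR'))\ge\eps$, then
\[
\int\psi\,\dd\mu'\le\exp(-4kL)\le(24L)^{-k}\le\tfrac14(6L)^{-k}.
\]
Together these give $\frac14(6L)^{-k}\le(6L)^{-k-2}L\sqrt m$. That is, $9L\le\sqrt m$, which is false.
\end{proof}

The third step shows that a discrepancy between the ranges forces a discrepancy between two eigenvalues. It also shows that this happens \emph{well below the $k$-th eigenvalue}, which will give the sharp rate in Section~\ref{sec:moments}.

\begin{proposition}\label{prop:key}
Suppose that $\eps:=\max_{\w\in W}\dist(\w,W')$ is positive, and put $\delta=(\eps/(7k))^{7k^2}$. Then there are $\zeta\in\R^m$ with $|\zeta|\le2$ and $j\le\min\{k,n\}$ such that
\begin{align}
\min\{e_j(Q(\zeta)),e_j(Q'(\zeta))\}&\le e_k(Q'(\zeta))-\eps/4,\label{eq:gap}\\
|e_j(Q(\zeta))-e_j(Q'(\zeta))|&>\delta .\label{eq:differ}
\end{align}
\end{proposition}

\begin{proof}
Suppose on the contrary that the following holds.
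\begin{itemize}
\item[(H)] Whenever $|\zeta|\le2$ and $j\le\min\{k,n\}$ satisfy \eqref{eq:gap}, we have $|e_j(Q(\zeta))-e_j(Q'(\zeta))|\le\delta$.
\end{itemize}
Take $\x,\bb,\xi$ from Lemma~\ref{lem:far}, and put
\[
M=Q(\xi)-(\xi\cdot\bb)I,\qquad M'=Q'(\xi)-(\xi\cdot\bb)I .
\]
Then $M\x=0$ and $e_k(M')\ge\eps$. Note that $\eps\le2$ and $k\ge5$. Let $\theta$ be as in Lemma~\ref{lem:small}, and put $\omega=\theta/13$. Then $(\eps/(7k))^{2k+5}\le\omega\le1/16$.

\emph{Choice of a scale.} The matrix $M'$ has at most $k-1$ eigenvalues below $\eps$. So among the $k$ numbers $\frac\eps2\omega^{2i}$, $0\le i<k$, there is one, call it $g$, such that no eigenvalue of $M'$ has modulus in $[\omega^2g,g)$. Since $1+2k(2k+5)\le7k^2$, we have
\[
\delta\le\tfrac\eps2\,\omega^{2k}\le\omega^2g .
\]
Let $J=\{j:|e_j(M')|<\omega^2g\}$, a set of consecutive indices in $\{1,\dots,k-1\}$.

\emph{The two clusters.} If $j\in J$, then (H) at $\zeta=\xi$ gives $|e_j(M)|\le2\omega^2g$. Conversely, suppose that $|e_j(M)|<g/2$, so that $e_j(M)<\eps/4$. If $j\ge k$, then $e_k(M)<\eps/4$, and (H) gives $e_k(M')<\eps/4+\delta<\eps$, which is impossible. So $j<k$, and (H) gives $|e_j(M')|<g/2+\delta<g$. Hence $j\in J$.

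Thus, for both $M$ and $M'$, the eigenvalues indexed by $J$ have modulus at most $2\omega^2g$, and all others have modulus at least $g/2$. As $M$ is singular, $J$ is nonempty, say $J=\{j_0+1,\dots,j_0+r\}$. Let $V$ and $V'$ be the corresponding $r$-dimensional spectral subspaces of $M$ and $M'$. Let $\bR$ and $\bR'$ be the compressions of $\Q$ to $V$ and of $\Q'$ to $V'$. Since $\x\in V$,
\begin{equation}\label{eq:incl}
\bb\in W(\bR),\qquad W(\bR')\subseteq W' .
\end{equation}

\emph{Perturbation.} Fix a unit vector $\eta$, and write $M+\omega g\,Q(\eta)$ in block form along $V\oplus V^\perp$.
\begin{itemize}
\item The first diagonal block is $M|_V+\omega g\,R(\eta)$. Its norm is at most $2\omega g\le g/8$.
\item The second diagonal block has $j_0$ eigenvalues that are at most $-3g/8$. All its other eigenvalues are at least $3g/8$.
\item The off-diagonal block has norm at most $\omega g$.
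\end{itemize}
By Theorem~\ref{th:resid} and Weyl's inequality, for $1\le i\le r$,
\begin{equation}\label{eq:pert}
\big|e_{j_0+i}(M+\omega g\,Q(\eta))-\omega g\,e_i(R(\eta))\big|\le\frac{(\omega g)^2}{g/4}+2\omega^2g=6\omega^2g .
\end{equation}
The same estimate holds for $M'$, $Q'$ and $R'$.

Now let $\zeta=\xi+\omega g\,\eta$, so that $|\zeta|\le2$. For $j\in J$, Weyl's inequality gives
\[
e_k(Q'(\zeta))-e_j(Q'(\zeta))\ge\eps-\omega^2g-2\omega g\ge\eps/4 .
\]
So (H) applies to $\zeta$ and $j$. Combining it with \eqref{eq:pert}, we obtain
\[
|e_i(R(\eta))-e_i(R'(\eta))|\le\frac{12\omega^2g+\delta}{\omega g}\le13\omega=\theta,\qquad 1\le i\le r .
\]
As $\eta$ was arbitrary, Lemma~\ref{lem:small} and \eqref{eq:incl} give $\dist(\bb,W')<\eps$, a contradiction.
\end{proof}

\begin{theorem}\label{th:holder}
Suppose that $|e_j(Q(\eta))-e_j(Q'(\eta))|\le\delta_0$ for all unit vectors $\eta$ and all $j\le\min\{k,n\}$. Then
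\[
d_H(W,W')\le7k\,(2\delta_0)^{1/(7k^2)} .
\]
In particular, the $k$ lowest eigenvalues of the matrices $Q(\eta)$ determine $W$.
\end{theorem}

\begin{proof}
By homogeneity, the left side of \eqref{eq:differ} is at most $2\delta_0$. Apply Proposition~\ref{prop:key} to $(\Q,\Q')$ and to $(\Q',\Q)$.
\end{proof}

\subsection{From moments to eigenvalues}\label{sec:moments}

The H\"older exponent above is small. This does not affect the rate in $D$, because the eigenvalues singled out by \eqref{eq:gap} are determined by the traces with exponential accuracy. The reason is that eigenvalue counts are integers, so Theorem~\ref{th:cms} determines them exactly as soon as its error bound drops below one.

\begin{lemma}\label{lem:outlier}
Let $M,M'$ be symmetric $n\times n$ matrices of norm at most $2$, with eigenvalues $e_i$ and $e_i'$. Let $0<2\delta\le\gamma\le1$. Suppose that $\tr M^i=\tr M'^i$ for all $i\le D$, where
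\begin{equation}\label{eq:D}
D\ge2\gamma^{-1/2}\big(\log n+3k\log(8k/\delta)\big).
\end{equation}
Then $|e_j-e_j'|\le\delta$ for every $j\le n$ such that $\min\{e_j,e_j'\}\le e_k'-\gamma$.
\end{lemma}

\begin{proof}
If $n<k$, then $D\ge n$ and the spectra coincide. So let $n\ge k$. Suppose that $u:=\min\{e_j,e_j'\}\le e_k'-\gamma$ and that $|e_j-e_j'|>\delta$.

Choose $s\in[u,u+\delta]$ at distance at least $\delta/(2k)$ from each of $e_1',\dots,e_{k-1}'$. This is possible because the excluded intervals have total length less than $\delta$. Then $s\le e_k'-\gamma/2$. One of the two matrices has at least $j$ eigenvalues in $(-\infty,s]$, and the other has fewer than $j$.

Put $\ell=\lceil\gamma^{-1/2}(\log n+2k\log(8k/\delta))\rceil$ and
\[
q(t)=T_\ell\Big(1+\frac{e_k'-t}2\Big)\prod_{i<k}(t-e_i').
\]
By \eqref{eq:D}, $2\deg q\le D$. Apply Theorem~\ref{th:cms} to the two eigenvalue counting measures. Since $q$ vanishes at $e_1',\dots,e_{k-1}'$, and its Chebyshev factor is bounded by $1$ on $[e_k',2]$, we get
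\[
q(s)^2\le\sum_{i=1}^nq(e_i')^2\le n\,4^{2k-2}.
\]
On the other hand, $T_\ell(1+\gamma/4)\ge\frac12(1+\sqrt{\gamma/2})^\ell\ge\frac12\exp(\ell\sqrt\gamma/2)$. Hence
\[
q(s)^2\ge\frac n4\Big(\frac{8k}\delta\Big)^{2k}\Big(\frac\delta{2k}\Big)^{2k-2}
=n\,4^{2k-2}\Big(\frac{4k}\delta\Big)^2,
\]
a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:range}
Let $\Q,\Q'$ be normalized $m$-tuples of size $n$ whose pushforward moments agree up to order $D\ge1$. Then, with $k=(m+1)^2+1$,
\begin{equation}\label{eq:range}
d_H(W,W')\le\left(\frac{4\log n+192\,k^3\log(7kD)}{D}\right)^2 .
\end{equation}
\end{theorem}

\begin{proof}
By symmetry, it suffices to bound $\eps=\max_{\w\in W}\dist(\w,W')$. We may assume that $\eps\ge D^{-2}$. Take $\delta$, $\zeta$ and $j$ from Proposition~\ref{prop:key}.

By Lemma~\ref{lem:trace}, the powers of $Q(\zeta)$ and $Q'(\zeta)$ have the same traces up to order $D$. By \eqref{eq:gap} and \eqref{eq:differ}, these two matrices violate the conclusion of Lemma~\ref{lem:outlier} with $\gamma=\eps/4$. So \eqref{eq:D} fails, that is,
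\[
D\sqrt\eps<4\log n+12k\log(8k/\delta).
\]
Finally, $\log(8k/\delta)\le8k^2\log(7k/\eps)\le16k^2\log(7kD)$.
\end{proof}

\begin{corollary}\label{cor:main}
With $k=(2N+1)^2+1$, for all $n\ge2$ and $D\ge1$,
\[
E(n,D)\le2N\kappa^2\min\left\{2,\ \left(\frac{4\log n+192\,k^3\log(7kD)}{D}\right)^2\right\}.
\]
Moreover, $E(n,D)=0$ for $D\ge n$, and \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
The tuple $(A_1,B_1,\dots,A_N,B_N)/\sqrt{2N}$ is normalized. The function $\sum_iu_i/v_i$ has Lipschitz constant at most $\sqrt{2N}\kappa^2$ on the box $|u_i|\le1$, $\kappa^{-1}\le v_i\le1$. So two instances satisfy $|\rho-\rho'|\le2N\kappa^2\,d_H(W,W')$, where $W,W'$ are the ranges of the normalized tuples. The bound follows from Theorem~\ref{th:range} and $d_H(W,W')\le2$.

The case $D\ge n$ is Lemma~\ref{lem:trace}. For $D<n$ and fixed $N$ we have $\log(7kD)=O(\log n)$, and Theorem~\ref{th:lower} supplies the matching lower bound.
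\end{proof}

\begin{remark}
The coefficient of $\log n$ in \eqref{eq:range} does not depend on $m$. Also, the corollary uses only the Lipschitz continuity of the objective, so the same upper rate holds for any Lipschitz function of $m$ quadratic forms. Hermitian forms on the unit sphere of $\mathbb C^n$ are covered as well, since they are real quadratic forms on $\bS^{2n-1}$.
\end{remark}

\section{Counterexamples in other settings}\label{sec:counter}

The method of \cite{LMMZ} also applies to higher degrees and to the box. We show that Corollary~\ref{cor:main} extends to neither setting, even for a single fraction with denominator $1$.

\subsection{Quartic forms on the sphere}

\begin{proposition}\label{prop:quartic}
Let $D\ge1$ and $n\ge257D^4$. There are quartic forms $f,f'$, bounded by $1$ in modulus on $\bS^{n-1}$, such that $\int f^j\,\dd\lambda=\int f'^j\,\dd\lambda$ for all $j\le D$, while $\min f=-1$ and $\min f'\ge-1/2$.
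\end{proposition}

\begin{proof}
Let $c_j(r)$ be the $j$-th cumulant of $|G|^4$, where $G$ is a standard Gaussian vector in $\R^r$. By the diagram formula for cumulants \cite{PT}, $c_j(r)$ is a sum over the connected pairings of $4j$ Gaussian factors. Each pairing contributes $r$ raised to its number of closed index loops. There are at most $(4j)^{2j}$ pairings, and the one that links the $j$ copies of $|G|^2|G|^2$ in a chain has $j+1$ loops. Hence $0\le c_j(1)\le(4j)^{2j}$ and $c_j(r)\ge r^{j+1}$. With $r=128D^3$,
\[
0\le\eta_j:=\frac{2^jc_j(1)}{c_j(r)}\le\frac1{r\,(4D)^j},\qquad1\le j\le D .
\]

Let $h$ be the Taylor polynomial of degree $D$ of
\[
\exp\Big(-\sum_{j=1}^D\frac{\eta_j}j\Big(\frac{2w}{1+w^2}\Big)^j\Big).
\]
Its coefficients are dominated in modulus by those of $\exp(\sum_j\eta_j(2w/(1-w^2))^j)$. At $w=D/(D+1)$ we have $2w/(1-w^2)\le2D$ and $w^{-D}\le3$. Therefore
\[
\sum_{j\ge1}|h_j|\le3\big(\exp(1/r)-1\big)<1 .
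\]

Form $P_h$ as in \eqref{eq:BS}, with $L=D+1$. Then $|P_h-T_L|<1$ on $[-1,1]$, so $P_h$ has $L$ zeros $t_i'$ in $(-1,1)$. Let $t_i$ be the zeros of $T_L$. For $t=(w+w^{-1})/2$, \eqref{eq:BS} gives $P_h(t)/T_L(t)=h(w)+O(w^{D+1})$ as $w\to0$. Taking logarithms and expanding in $1/t=2w/(1+w^2)$, we get
\begin{equation}\label{eq:shift}
\sum_it_i'^{\,j}-\sum_it_i^j=\eta_j,\qquad1\le j\le D .
\end{equation}

Since $n\ge1+Lr$, we can select one variable $z$ and $L$ disjoint blocks $\x^{(i)}$ of $r$ further variables each. Put
\[
f=-z^4-\frac12\sum_it_i\,|\x^{(i)}|^4,\qquad f'=-\frac12\sum_it_i'\,|\x^{(i)}|^4 .
\]
The bounds and the minima are as claimed. Cumulants add over independent blocks, so by \eqref{eq:shift}, $f$ and $f'$ have the same cumulants up to order $D$ under the Gaussian measure. Hence they have the same Gaussian moments up to that order and, by homogeneity, the same moments on the sphere.
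\end{proof}

\subsection{Quadratic polynomials on the box}

Here we use the locally consistent parity systems of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, with a gadget in the style of Cai, F\"urer and Immerman \cite{CFI}.

\begin{proposition}\label{prop:box}
There is $c>0$ with the following property. For $n=25p$ with $p\ge6$, there are quadratic polynomials $f,f'$, bounded by $1$ in modulus on $[-1,1]^n$, such that $f^j$ and $f'^j$ have the same Lebesgue integral over the box for all $j\le cp$, while $\min f=-1$ and $\min f'>-7/8$.
\end{proposition}

\begin{proof}
Choose $6p$ three-element subsets $S_i$ of $\{1,\dots,p\}$ independently and uniformly at random. Counting pairings of their entries shows that $j$ given subsets cover every element an even number of times with probability at most $2^j(3j/p)^{3j/2}$. The factor $2^j$ accounts for the entries of each subset being distinct. The expected number of such families with $1\le j\le cp$ is therefore at most
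\[
\sum_{1\le j\le cp}\binom{6p}j\,2^j\Big(\frac{3j}p\Big)^{3j/2}\le\sum_{j\ge1}(170\sqrt c)^j<1,\qquad\text{for }c=510^{-2}.
\]
So we may fix the $S_i$ such that any family of at most $cp$ of their incidence vectors is linearly independent modulo $2$.

For $\chi\in\{\pm1\}^{6p}$, define
\[
f_\chi=\frac1{48p}\sum_{i=1}^{6p}\phi_i,\qquad
\phi_i=\sum_{\mathbf s}z_{i,\mathbf s}\Big(1+\sum_{a\in S_i}s_ax_a\Big).
\]
The inner sum is over the four sign vectors $\mathbf s\in\{\pm1\}^{S_i}$ with product $\chi_i$, and the $z_{i,\mathbf s}$ are four variables used only in $\phi_i$. There are $25p$ variables in all.

\emph{Moments.} A term $\phi_{i_1}\cdots\phi_{i_j}$ in the expansion of $f_\chi^j$, with $j\le cp$, involves at most $cp$ distinct subsets. By linear independence, we can change the corresponding signs $\chi_i$ at will by flipping the signs of some $x_a$ and relabeling the $z_{i,\mathbf s}$. These operations preserve Lebesgue measure on the box. So the integral of $f_\chi^j$ does not depend on $\chi$.

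\emph{Minima.} The polynomial $f_\chi$ is affine in each variable, so its extrema are attained at vertices. At $\x\in\{\pm1\}^p$, the range of $\phi_i$ as the $z_{i,\mathbf s}$ vary is $[-8,8]$ if $\prod_{a\in S_i}x_a=-\chi_i$, and $[-4,4]$ otherwise. So $|f_\chi|\le1$ and $\min f_\chi=-(1+\nu)/2$, where $\nu$ is the largest fraction of these $6p$ equations that can hold simultaneously.

For $\chi=(-1,\dots,-1)$ we have $\nu=1$. For uniformly random $\chi$, Hoeffding's inequality and a union bound show that $\nu\ge3/4$ has probability at most $2^p\exp(-3p/4)<1$. So $\nu<3/4$ for some $\chi$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For sums of Rayleigh quotients on the sphere, the pushforward measure removes almost all dependence on the dimension. Its moments of order at most $D$ determine the minimum, and the entire joint numerical range, up to $O(\log^2n/D^2)$, and this rate is optimal. SOS densities do not reach this rate. It appears after the nonlinear passage from moments to traces, and it is lost for quartic forms and on the box.

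Three questions remain open. The first is to find, for general $N$, an efficiently computable hierarchy that attains the rate, as \eqref{eq:tracehier} does for $N=1$. The second is the true dependence on $m$: the factor $k^3$ in \eqref{eq:range} and the exponent in Theorem~\ref{th:holder} have not been optimized, and we do not know whether the latter can be taken independent of $m$. The third is the precision to which the moments must be known, since we have assumed them exact and the passage to traces involves large cancellations.

\end{document}
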